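# A RANDOMIZED METHOD FOR CONVEX POLYNOMIAL PROGRAMMING ON A BALL IN POLYNOMIAL TIME AND NEARLY LINEAR MEMORY

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear function is to be minimized on the unit ball of $R^n$ subject to $l$ convex polynomial inequalities of degree at most $D$. The polynomials are bounded by 1 on the ball and are accessible only through approximate values. We give a randomized method that finds an $\varepsilon$-feasible, $\varepsilon$-optimal point using $O(n\log(nD\log(2l)/\varepsilon)+\log l)$ bits of memory. The expected number of passes through the constraints is polynomial in $n$, $D$, $\log l$ and $\log(1/\varepsilon)$. No Slater point, bound on a condition number, or self-concordant barrier is required. The result extends to semidefinite constraints with blocks of order $\nu$, with $n+\nu$ in place of $n$.

## Full Text

Let $Q$ be the closed unit ball of $R^n$, and let $M$ be the set of points of $Q$ that satisfy

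$$f_j(x)\le 0\qquad (j=1,\dots,l),\tag{1}$$

with $f_j$ smooth and convex. We study how much memory is needed to minimize a linear function $(c,x)$ on $M$ to high accuracy $\varepsilon$.

The method of Eremin and Mazurov [1] alternates corrections of violated constraints with shifts along $-c$. It keeps one point and can read the constraints one at a time, but the known worst-case bounds for methods of this kind are powers of $1/\varepsilon$. Ellipsoid and cutting-plane methods [2] are polynomial in $\log(1/\varepsilon)$, but they store of the order of $n^2$ numbers.

We show that a randomized method can have both advantages when the $f_j$ are convex polynomials, or more generally satisfy condition (A) below. It runs a form of the iteration of [1] in a variable basis. This basis is never stored. It is recomputed from a single auxiliary point, which is found by a random walk.

**I.** We say that $f$ satisfies **condition (A)** with constant $\beta$ if it is of class $C^3$ near $Q$, is convex with $|f|\le1$ on $Q$, and has the following property. For all $x,y\in Q$, the function $\phi(t)=f(x+t(y-x))$ on $[0,1]$ satisfies

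$$\max|\phi^{(k)}|\le\beta^k(\max\phi-\min\phi),\qquad k=1,2,3.\tag{2}$$

Inequality (2) is invariant under affine changes of variables, so it does not restrict how elongated the level sets are. Here are two classes for which it holds.

1) Polynomials of degree at most $D$, with $\beta=2D^2$. This follows by repeated use of Markov's inequality $\max|\phi'|\le2D^2\max|\phi|$ on $[0,1]$.

2) Sums of $D$ terms $\alpha_i\exp(a_i,x)$ with $|a_i|\le A$, with $\beta=O(D^2+DA)$. Here one uses the inequality $\max|\phi'|\le C(k^2+\sum|\mu_i|)\max|\phi|$ on $[0,1]$, valid for real combinations of $k$ exponentials $e^{\mu_it}$ with real $\mu_i$ [3].

From now on all $f_j$ satisfy (A) with a known integer $\beta\ge8$. Then $|x|^2$ satisfies (A) too.

A **sweep** goes through $f_1,\dots,f_l$ in order and asks each function for at most three values, at dyadic points of $Q$, to a prescribed accuracy. A repeated question must receive the same answer. We count all working memory in bits, except that of the device supplying the values. The method may toss a fair coin.

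We may assume that $\varepsilon<1$ is a power of two. Put $m=l+1$ and $q=2\lceil3+\log_22m\rceil$. Let $R$ be the least power of two with $R\ge48nq\beta$, and put

$$L=\log_2(R/\varepsilon),\qquad N=R^5,\qquad \gamma=\varepsilon/(64N^3).$$

A number is **short** if it is dyadic with $O(L)$ digits, and a vector is short if its coordinates are. All implied constants are absolute. A procedure is **economical** if it never uses more than $O(nL+\log l)$ bits, its expected number of sweeps is polynomial in $R$ and $L$, and its expected number of bit operations is at most $l$ times such a polynomial.

For a level $\tau\in[-1,2]$, define the concave slacks $s_0(x)=1-|x|^2$ and $s_j(x)=\tau-f_j(x)$. Let $\Omega$ be the set of points of $Q$ where all slacks are nonnegative. For a point $p$ with positive slacks, put

$$W=W(p)=(\Omega-p)\cap(p-\Omega),\qquad u_j(h)=s_j(p+h)/s_j(p)\quad(0\le j\le l).$$

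The symmetric convex body $W$ is the Macbeath region [4] of $p$, translated to the origin. We need four properties.

1°. *If $p+h\in\Omega$ and $0\le t\le1$, then $u_j(th)\ge1-t$. On $W$ we have $0\le u_j\le2$.*

Both statements follow from concavity and $u_j(0)=1$.

2°. *If $\Omega-p\subset NW$, then $s_j(y)\le2Ns_j(p)$ for all $y\in\Omega$.*

Indeed, for $h=y-p$ we have $2\ge u_j(h/N)\ge u_j(h)/N$.

3°. *If all $s_j(p)\ge\gamma$, then $rQ\subset W\subset Q$, where $r=\gamma/(2\beta)$.*

By (2), $|(\nabla f_j(x),y-x)|\le2\beta$ for $x,y\in Q$. Taking two opposite points $y$ gives $|\nabla f_j|\le2\beta$. Also $1-|p|\ge\gamma/2$, and the first inclusion follows. The second holds because $2W\subset Q-Q$.

4°. *Let $p+h\in\Omega$, and suppose $h\notin tW$ for $0\le t<R^2$. Then $p'=p+h/R$ satisfies*

$$s_j(p')\ge(1-1/R)s_j(p),\qquad \operatorname{vol}W(p')\ge2\operatorname{vol}W(p).$$

The first inequality is 1°. By convexity, $W(p')$ contains $(1-1/R)W$ and $\pm h/R$. Let $\Pi$ be the $(n-1)$-dimensional volume of the projection of $W$ onto $h^\perp$. Among chords of $W$ parallel to $h$, the one through the origin is longest. Hence $\operatorname{vol}W\le2|h|\Pi/R^2$.

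For $W(p')$, the length of such a chord is a concave function on the projection, with value at least $2|h|/R$ at the origin. Comparison with a cone gives

$$\operatorname{vol}W(p')\ge\frac{2|h|}{nR}(1-1/R)^{n-1}\Pi\ge\frac R{2n}\operatorname{vol}W.$$

We shall use the following **test** of a short vector $h$. First compare $u_0(h)$ with $1/8$ exactly. Then compute $u_1(h),\dots,u_l(h)$ with errors at most $1/8$. Reject $h$ at the first value below $1/8$, and accept it if there is none.

If $h$ is accepted, then $p+h\in\Omega$. If it is rejected, we obtain an index $j$ with $u_j(h)<1/4$. In particular, by 1° every $h\in W/2$ is accepted.

**II.** Our next aim is a basis adapted to $W$ that can be recovered from one point. We first record a known fact of linear algebra; faster algorithms are given in [5].

**Lemma 1.** *Let a subroutine supply the short entries of a matrix $G$ of order $k\le R$. Any coefficient of its characteristic polynomial, in particular its determinant, can be computed exactly with $O(kL)$ additional bits, and with a number of operations and calls polynomial in $k$ and $L$.*

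**Proof.** After scaling, the entries are integers and the coefficients have $O(kL)$ bits. Let $\pi>k$ be prime. The traces of $G,\dots,G^k$ modulo $\pi$ are found by applying $G$ repeatedly to each coordinate vector. Newton's identities then give the coefficients modulo $\pi$. This requires $O(k)$ residues in memory.

Take successive primes $\pi>k$ until their product exceeds twice the bound on the required coefficient. Each has $O(\log(kL))=O(L)$ bits. Combine the residues one at a time by the Chinese remainder theorem, keeping only the current residue and modulus. ∎

The derivatives at $p$ itself need not reveal the shape of $W$. For example, the first three derivatives of a convex quartic form vanish at the origin. The next lemma finds a point at which a second derivative does reveal it.

**Lemma 2.** *Let $\tau$ and $p$ be short, with all $s_j(p)\ge\gamma$. An economical randomized procedure finds a short point $z$ that determines a basis of short vectors $v_1,\dots,v_n$ with*

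$$v_i\in W,\qquad W\subset\Big\{\sum_i\xi_iv_i:\ |\xi|\le R^2\Big\}.\tag{3}$$

*Each $v_i$ is recomputed from $(\tau,p,z,i)$ by an economical deterministic procedure.*

**Proof.** *Step 1: a potential and a norm.* Denote by $X_1,\dots,X_{2m}$ the convex functions $q(1-u_j(\pm h))$ on $W$, and put

$$\Phi(h)=\ln\Big(\frac1{2m}\sum_\alpha e^{X_\alpha(h)}\Big).$$

This function is convex and even, and $\Phi(0)=0$, so $\Phi\ge0$. If $\Phi(h)\le3$, then every $X_\alpha(h)\le3+\ln2m\le q/2$. Thus all $u_j(\pm h)\ge1/2$, and $h$ is interior to $W$.

For any fixed $C$, one sweep computes $\Phi$ at a short point of $W$ with error $2^{-CL}$. It needs $O(L)$ digits of each $f_j(p)$ and $f_j(p\pm h)$, and scalar arithmetic with $O(L+\log l)$ digits.

Put $a=2q\beta$. By 1°, each $X_\alpha$ has oscillation at most $2q$ on $W$. So (2) gives $|X_\alpha^{(k)}|\le a^k$ along any segment in $W$ parametrized by $[0,1]$. With averages taken for the weights proportional to $e^{X_\alpha}$, we have

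$$\Phi'=\mathsf EX',\qquad \Phi''=\mathsf EX''+\operatorname{Var}X',$$

$$\Phi'''=\mathsf EX'''+3\operatorname{Cov}(X',X'')+\mathsf E(X'-\mathsf EX')^3.$$

Consequently, for $z\in W$ and $k\le3$, the form $T=\nabla^k\Phi(z)$ satisfies $|T[w,\dots,w]|\le k!\,a^k$ for all $w\in W-z$.

We pass to mixed arguments by the polarization identity

$$k!\,T[w_1,\dots,w_k]=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}T[w_I,\dots,w_I],\qquad w_I=\sum_{i\in I}w_i.$$

If all $w_i\in W-z$, then $w_I\in3(W-z)$, so $|T[w_1,\dots,w_k]|\le(6a)^k$. Each element of $W$ is a difference of two elements of $W-z$. Hence $|T|\le K^k$ on arguments from $W$, where $K=12a=24q\beta$.

By John's theorem [6], there is an ellipsoid $E$ centred at the origin with $E\subset W\subset\sqrt nE$. Let $\|\cdot\|$ be the Euclidean norm whose unit ball is $E/K$. It serves only in the analysis and is never computed. We have

$$|\nabla^k\Phi(z)[h_1,\dots,h_k]|\le\|h_1\|\cdots\|h_k\|\qquad(z\in W,\ k=1,2,3),\tag{4}$$

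and, using 3°,

$$\{\|h\|\le K\}\subset W\subset\{\|h\|\le R/2\},\qquad |h|\le\|h\|\le R|h|/r.\tag{5}$$

If $\Phi(z)\le2$ and $\|h\|\le1$, then $z+h\in W$. Indeed, by (4), $\Phi\le3$ on the part of the segment $[z,z+h]$ lying in $W$, so the segment cannot reach the boundary.

*Step 2: the vectors belonging to a point.* Put $\lambda=R^{-2}$ and $\rho=R^{-5}$. Let $z$ be short with $\Phi(z)\le2$, and write $H=\nabla^2\Phi(z)$.

By (4) and (5), the second and third partial derivatives of $\Phi$ are at most $2^{O(L)}$ in absolute value. Second differences with a sufficiently small step $2^{-O(L)}$ therefore give a symmetric short approximation to $H$, with error at most $1/(4n)$ in each entry. Add $I/2$ and call the result $G$. Then

$$H+I/4\preceq G\preceq H+I,\qquad (Gh,h)\le2\|h\|^2.\tag{6}$$

An entry of $G$ is recomputed whenever it is needed, always with the same result.

Let $w_1,\dots,w_n$ be the Gram–Schmidt orthogonalization of the coordinate vectors $e_1,\dots,e_n$ with respect to $G$, without normalization. The $i$-th coordinate of $w_i$ is 1, and the later ones vanish. The earlier ones are ratios of minors of $G$, so Lemma 1 gives them one at a time.

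Since $|w_i|^2\le4(Gw_i,w_i)\le4G_{ii}\le2^{O(L)}$, rounding to a fixed number $O(L)$ of digits produces short vectors $\bar w_i$ with

$$|\bar w_i|\ge1,\qquad |(G\bar w_i,\bar w_k)|\le\lambda/(8n)\quad(i\ne k).$$

Let $v_i$ be the first term of the sequence $\bar w_i,\bar w_i/2,\bar w_i/4,\dots$ for which the test accepts both $v_i$ and $-v_i$. By 3°, it is reached after $O(L)$ halvings, and $v_i\in W$. Either $v_i=\bar w_i$ or $2v_i\notin W/2$. In both cases (5) gives $\|v_i\|\ge1$. Thus

$$1\le\|v_i\|\le R/2,\qquad |(Gv_i,v_k)|\le\lambda/(8n)\quad(i\ne k).\tag{7}$$

This computation of $v_i$ is deterministic and economical.

*Step 3: the walk.* Start at $z=0$. At the current point compute in turn the numbers

$$\Delta_i=\Phi(z+\rho v_i)+\Phi(z-\rho v_i)-2\Phi(z),$$

each with error at most $\lambda\rho^2/4$. If all computed values exceed $\lambda\rho^2$, stop. Otherwise take the first $i$ for which this fails, and move to $z+\rho v_i$ or $z-\rho v_i$ with equal probabilities.

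After each move compute $\Phi(z)$ with error at most $1/2$. If the result exceeds $3/2$, return to $z=0$. In this way $\Phi(z)\le2$ before every move. All visited points lie on one grid with $O(L)$ digits, so they are short.

To bound the number of moves, consider

$$\Psi(z)=\Phi(z)-\lambda\|z\|^2.$$

We have $\Psi(0)=0$, and $\Psi\ge-1/4$ on $W$ by (5). By the parallelogram identity and (7), the conditional expectation of the change of $\Psi$ in a move is

$$\tfrac12\Delta_i-\lambda\rho^2\|v_i\|^2\le\tfrac58\lambda\rho^2-\lambda\rho^2=-\tfrac38R^{-12}.$$

A return to the origin occurs only when $\Phi(z)>1$, and so it lowers $\Psi$ further. If $J$ is the number of moves, it follows that $\frac38R^{-12}\,\mathsf E\min(J,k)\le\frac14$ for every $k$. Hence $\mathsf EJ\le R^{12}$, and the procedure is economical.

*Step 4: the final point.* By Taylor's formula, (4) and (7),

$$|\Delta_i-\rho^2(Hv_i,v_i)|\le\tfrac13\rho^3(R/2)^3=\lambda\rho^2/24.$$

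At the final point $\Delta_i\ge\frac34\lambda\rho^2$ for all $i$. Therefore $(Gv_i,v_i)\ge(Hv_i,v_i)\ge\frac58\lambda$. By (7), the matrix with entries $(Gv_i,v_k)$ has least eigenvalue at least $\lambda/2$. In particular, the $v_i$ form a basis. For $h=\sum\xi_iv_i\in W$, (5) and (6) give

$$\tfrac12\lambda|\xi|^2\le(Gh,h)\le2\|h\|^2\le\tfrac12R^2.$$

Thus $|\xi|\le R^2$, which proves (3). ∎

**III.** We turn to the programming problem. Let $|c|\le1$, with $(c,x)$ accessible in the same way as the $f_j$. Put

$$d(x)=\max_{1\le j\le l}f_j(x),\qquad d^*=\min_Qd,\qquad \tilde m=\inf_M(c,x).$$

As in [1], the approximate solutions are the points of

$$S(\varepsilon)=\{x\in Q:\ d(x)\le\varepsilon,\ (c,x)\le\tilde m+\varepsilon\}.$$

We first describe a method for minimizing $d$. It keeps a pair $(\tau,p)$, initially $(2,0)$. A **step** begins by applying Lemma 2. Write $V\xi=\sum\xi_iv_i$; this vector is accumulated by generating the $v_i$ one at a time.

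For each of the $2n$ vectors $b=\pm e_i$, run the iteration

$$\xi^0=0,\qquad
\xi^{k+1}=\begin{cases}\xi^k+b/R,&\text{if the test accepts }V\xi^k,\\ \xi^k+\bar g^k/R,&\text{if it rejects }V\xi^k.\end{cases}\tag{8}$$

In the second line, let $j$ be the index supplied by the test, and let $g^k$ be the gradient of $\xi\mapsto u_j(V\xi)$ at $\xi^k$. The vector $\bar g^k$ is a short approximation to $g^k/|g^k|$ with error at most $R^{-7}$. Thus (8) is the alternation of corrections and shifts from [1], with corrections of prescribed length as in Polyak's method [7].

A run **succeeds** if, for some $k\le R^{12}$, the vector $V\xi^k$ is accepted and $(b,\xi^k)\ge R^4$. Otherwise it is abandoned at $k=R^{12}$. The step is completed as follows.

- If some run succeeds, replace $p$ by $p+V\xi^k/R$.
- If none succeeds, put $\sigma=\tau-d(p)$ and find a power of two $\delta\in[\sigma/8,\sigma/2]$. If $16N\delta\le\varepsilon$, output $p$. Otherwise replace $\tau$ by $\tau-\delta$.

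**Theorem 1.** *Suppose that $f_1,\dots,f_l$ satisfy condition (A) with a known constant $\beta$. Then, with probability one:*

*1) the method terminates at a point $p\in Q$ with $d(p)\le d^*+\varepsilon$;*

*2) $O(\log(2/\varepsilon))$ applications of it either produce a point of $S(\varepsilon)$ or establish that $M$ is empty.*

*In both cases the memory never exceeds*

$$O\Big(n\log\frac{n\beta\log(2l)}{\varepsilon}+\log l\Big)\tag{9}$$

*bits. The expected number of sweeps is polynomial in $n$, $\beta$, $\log l$ and $\log(1/\varepsilon)$. The expected number of bit operations is at most $l$ times such a polynomial. For convex polynomials of degree at most $D$ that are bounded by 1 on $Q$, these bounds hold with $D$ in place of $\beta$.*

**Proof.** Consider one step, assuming that $\tau$ and $p$ are short and that all $s_j(p)\ge\gamma$. We verify this assumption below by induction.

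First we check that (8) can be carried out with short numbers. At a rejected point, concavity gives $(g^k,-\xi^k)\ge1-u_j(V\xi^k)\ge3/4$. Since $|\xi^k|\le2R^{11}$, we get $|g^k|\ge R^{-12}$. It therefore suffices to know $g^k$ to $O(L)$ digits.

For $j=0$ the gradient is explicit. For $j\ge1$, the point $x=p+V\xi^k$ has passed the first comparison of the test, so $1-|x|\ge\gamma/16$. The segment $[x,x+\gamma v_i/16]$ then lies in $Q$. The second-derivative bound (2) on this segment shows that a difference quotient with step $2^{-O(L)}$ gives the $i$-th coordinate of $g^k$ accurately enough. Since $\sigma\ge\gamma$, one sweep also suffices to find $\delta$. Hence the step is economical.

**Case 1.** Some run succeeds. Then $h=V\xi^k$ satisfies $p+h\in\Omega$, and $|\xi^k|\ge R^4$. By (3), $h\notin tW$ for $t<R^2$. Property 4° shows that the volume of $W$ at least doubles, while each slack retains at least the fraction $1-1/R$ of its value.

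**Case 2.** No run succeeds. We claim that

$$\Omega-p\subset NW.\tag{10}$$

Let $\Xi=\{\xi: p+V\xi\in\Omega\}$. Since $\pm v_i\in W$, this convex set contains the ball of radius $1/n$ about the origin. It suffices to show that $\Xi\subset[-8R^4,8R^4]^n$, for then $\Omega-p\subset8nR^4W\subset NW$.

Suppose otherwise. Then some $\xi'\in\Xi$ has largest absolute coordinate exactly $8R^4$. Put $\xi^*=\xi'/4$, and choose $b=\pm e_i$ with $(b,\xi^*)=2R^4$. We have $|\xi^*|<R^5$. The ball of radius $1/(4n)$ about $\xi^*$ lies in $\Xi/2$, so by 1° all $u_j(V\xi)\ge1/2$ on it.

Follow the run for this $b$, and suppose that $|\xi^k-\xi^*|<R^5$, as is true for $k=0$. If $V\xi^k$ is accepted, then $(b,\xi^*-\xi^k)\ge R^4$, because the run does not succeed. If it is rejected, concavity gives $(g^k,\xi-\xi^k)\ge0$ throughout the ball just described. Hence

$$(\bar g^k,\xi^*-\xi^k)\ge\frac1{4n}-R^{-7}R^5\ge\frac3R.$$

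In either event the direction used in (8) has length at most 2, and its inner product with $\xi^*-\xi^k$ is at least $3/R$. Therefore

$$|\xi^{k+1}-\xi^*|^2\le|\xi^k-\xi^*|^2-2R^{-2}.$$

This cannot happen $R^{12}$ times, which proves (10).

Let $x^\circ$ minimize $d$ on $Q$; it belongs to $\Omega$. Apply 2° with $y=x^\circ$ and an index $j$ for which $s_j(p)=\sigma$. This gives

$$2\delta\le\sigma\le\tau-d^*\le2N\sigma\le16N\delta.\tag{11}$$

If the method stops, then $d(p)\le\tau\le d^*+\varepsilon$, as required. If it continues, the gap $\tau-d^*$ is multiplied by at most $1-1/(16N)$ and remains at least $\delta>\varepsilon/(16N)$. The initial gap is at most 3, so Case 2 occurs $O(NL)$ times.

We now verify the assumption on the slacks and count the occurrences of Case 1. Call the sequence of steps with one value of $\tau$ a stage. We show that every stage begins with

$$\Omega-p\subset2NW,\qquad s_j(p)\ge2N\gamma\quad(0\le j\le l).\tag{12}$$

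For the first stage, $\Omega=W=Q$ and all slacks at $p=0$ are at least 1.

Suppose a stage begins with (12). The volume of $W$ never exceeds that of $\Omega$, so it can double at most $n\log_22N$ times. Since $(1-1/R)^n\ge1/2$, the slacks decrease during the stage by a factor of at most $2N$. They thus remain at least $\gamma$ at every step.

Suppose the stage ends by lowering the level. On $p+W/2$ the old slacks with $j\ge1$ are at least $\sigma/2\ge\delta$, by 1°. So the new $W$ contains the old $W/2$. Since $\Omega$ shrinks, (10) gives the first part of (12).

The new slacks at $p$ with $j\ge1$ are at least $\delta>\varepsilon/(16N)\ge2N\gamma$. For $j=0$, note that $\delta\le1$, and put $y=(1-\delta)x^\circ$. Then $s_0(y)\ge\delta$. Also $d(y)\le d^*+2\delta$, so by (11) the point $y$ lies in the old $\Omega$. By 2°, $s_0(p)\ge\delta/(2N)\ge2N\gamma$. This proves (12) for the next stage.

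The precisions used for $v_i$ and $\bar g^k$ are fixed in advance. All increments of $p$ therefore lie on one grid with $O(L)$ digits, and the same holds for $\tau$. So both stay short. There are $O(nNL\log N)$ steps in all, each economical, and only $(\tau,p)$ is carried from one to the next. This proves 1) and the bounds.

For 2), put $\eta=\varepsilon/8$. Given $t\in[-1,1]$, adjoin the function $((c,x)-t)/2$ to the $f_j$, and let $d_t$ be the new maximum. Find an $\eta$-minimizer $x_t$ of $d_t$, and compute $d_t(x_t)$ with error at most $\eta$. Call $t$ good if the result is at most $2\eta$.

Every $t\ge\tilde m$ is good, and a good $t$ has $d_t(x_t)\le3\eta$. If $t=1$ is not good, then $M$ is empty. Otherwise bisection of $[-1,1]$ yields $t_-\le\tilde m$ and a good $t_+\le t_-+2\eta$. Then $d(x_{t_+})\le3\eta$ and $(c,x_{t_+})\le t_++6\eta\le\tilde m+\varepsilon$. ∎

The bound (9) has the least possible order for a method that solves 1) and holds its answer in memory, provided $\varepsilon\le1/(n\beta\log2l)$ and $\log l=O(n\log(1/\varepsilon))$. Indeed, by comparison of volumes, the functions $|x-y|^2/4$ with $y\in Q$ already require $(2\sqrt\varepsilon)^{-n}$ different answers. The time bound, in contrast, has large degree: the proof gives $R^{17}$ times a polynomial in $n$ and $L$ for the number of sweeps. We make no claim of practical speed.

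Let us compare Theorem 1 with earlier work. Woodworth and Srebro [8] asked whether the number of queries of gradient descent can be improved while keeping its $O(n\log(1/\varepsilon))$ bits of memory. Marsden, Sharan, Sidford and Valiant [9] proved that this much memory forces a superlinear number of queries. Blanchard [10] proved that with only a separation oracle it forces a power of $1/\varepsilon$, in a range of accuracies extending to $\varepsilon=e^{-n^{o(1)}}$. Theorem 1 attains polynomial dependence on $\log(1/\varepsilon)$ for convex polynomials, and for maxima of them whose terms can be evaluated separately. It does not settle the question for all Lipschitz convex functions.

Among published positive results, the closest concern linear problems. Liu, Nguyen and Yang [5] solve linear systems and least squares in nearly linear space. They also solve well-conditioned linear programs, in space nearly linear in the larger dimension of the matrix. The streaming method of [11] for linear programs uses nearly quadratic space in $n$, with far fewer passes than ours.

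For general convex polynomials, polynomial running time has been obtained by the ellipsoid method [2,12]. The interior-point theory [13] needs a computable self-concordant barrier, and already $-\ln(1-x^4)$ is not self-concordant. Nesterov's linear rate for convex quartics [14] depends on a condition number. We know of no earlier polynomial method with subquadratic memory even for a single arbitrary convex quartic.

Two of our devices have precedents. Increasing a volume to obtain a well-centred point is familiar from algorithms for rounding convex bodies [2]. Steps of random sign along directions of negative curvature are used in nonconvex optimization [15]. In Lemma 2 they are applied to the function $\Psi$, which the method cannot evaluate, and this is why the sign is random. We do not know whether randomness can be avoided.

**IV.** Many convex programs contain matrix inequalities $F_j(x)\preceq0$, where $F_j(x)$ is symmetric of order at most $\nu$. Each is an infinite system of the form (1), with functions $f_{j,y}(x)=(F_j(x)y,y)$, $|y|=1$. It can be treated without enumerating these functions. We now let a sweep ask for polynomially many entries of each $F_j$, and put $d(x)=\max_j\lambda_{\max}F_j(x)$.

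**Theorem 2.** *If all $f_{j,y}$ satisfy condition (A) with a known constant $\beta$, then Theorem 1 holds with $n+\nu$ in place of $n$ in its bounds. In particular, it holds with $\beta=8$ for linear matrix inequalities whose matrices have operator norm at most 1 on $Q$, and hence for second-order cone constraints written in this form.*

**Proof.** Take $m=l\nu+1$, and let $R$ be the least power of two with $R\ge96n\nu q\beta$. Properties 1°–4° hold for the slacks $s_{j,y}$ without change. Finiteness of the system was used only to define and compute $\Phi$, to compute $d$, and to perform the test.

Put $S_j(x)=\tau I-F_j(x)$ and

$$U_j(h)=S_j(p)^{-1/2}S_j(p+h)S_j(p)^{-1/2},\qquad U_0=u_0.$$

The Rayleigh quotients of $U_j(h)$ are exactly the functions $u_{j,y}(h)$. Let $X(h)$ be block diagonal with blocks $q(I-U_j(\pm h))$, and put

$$Z=\operatorname{tr}e^{X},\qquad \Phi=\ln(Z/\operatorname{tr}I).$$

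The function $\ln\operatorname{tr}\exp$ is convex and monotone on symmetric matrices, so $\Phi$ is convex. It is even, vanishes at the origin, and satisfies $\lambda_{\max}X\le\Phi+\ln2m$.

Along a segment in $W$, the operator norm of $X^{(k)}$ is at most $a^k$. By Duhamel's formula and Hölder's inequality for traces, the $k$-th differential of $\operatorname{tr}\exp$ is bounded by $Z$ times the product of the operator norms of its arguments. Hence

$$|Z'|\le aZ,\qquad |Z''|\le2a^2Z,\qquad |Z'''|\le5a^3Z,$$

and so $|\Phi^{(k)}|\le k!(2a)^k$ for $k\le3$. Step 1 of Lemma 2 therefore holds with $K$ doubled, which the new $R$ allows.

For the computations, replace the entries of $S_j$ by short approximations. Since $S_j(p)\succeq\gamma I$, this can be done so that all Rayleigh quotients of $U_j$, and hence all its eigenvalues, change by at most $2^{-CL}$ for any fixed $C$. The number of eigenvalues of $U_j(h)$ exceeding $t$ equals the number of positive eigenvalues of $S_j(p+h)-tS_j(p)$. Lemma 1 gives this number through Descartes' rule of signs, which is exact for polynomials with real roots. Bisection now gives the eigenvalues one at a time, and thus $\Phi$. The value $d$ is found in the same way.

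For the test, approximate $S_j(p+h)-S_j(p)/8$ by a symmetric matrix $B$ with short entries, with error at most $\gamma/32$ in operator norm. Accept the block if all leading principal minors of $B$ are positive; then $S_j(p+h)\succeq0$.

Otherwise take the first nonpositive leading minor. The corresponding Gram–Schmidt vector $y$ has $(By,y)\le0$, and its coordinates are ratios of minors. Divide it by its coordinate of largest absolute value and round. This gives a short vector with $(By,y)\le\gamma|y|^2/32$, whose direction satisfies $u_{j,y}(h)\le1/8+1/16<1/4$. So the test has both required properties. All these computations use $O(\nu L)$ additional bits. ∎

Finally, suppose that the $f_j$ are convex polynomials of degree at most $D$, listed by monomials in a read-only input of length $\Lambda$. Suppose the absolute values of the rational coefficients of each sum to at most 1. Fixed-point arithmetic then supplies $O(L)$ digits of a value with $O(L+\log\Lambda)$ bits. Theorem 1 thus gives an algorithm with no oracle, with memory $O(nL+\log\Lambda)$ and expected time polynomial in $n$, $\Lambda$, $D$ and $\log(1/\varepsilon)$. A larger ball or larger coefficients are handled by rescaling, with the corresponding change in $\varepsilon$.

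## REFERENCES CITED

1. I. I. Eremin, Vl. D. Mazurov, *An iterative method for solving a convex programming problem*, Dokl. Akad. Nauk SSSR (1966).
2. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
3. T. Erdélyi, *Markov–Nikolskii type inequalities for exponential sums on finite intervals*, Adv. Math., 208, 135 (2007).
4. A. M. Macbeath, *A theorem on non-homogeneous lattices*, Ann. of Math., 56, 269 (1952).
5. Y. Liu, H.-A. Nguyen, J. Yang, *Numerical linear algebra in linear space*, arXiv:2507.02433.
6. F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, 1948.
7. B. T. Polyak, *A general method for solving extremal problems*, Dokl. Akad. Nauk SSSR, 174, 33 (1967).
8. B. Woodworth, N. Srebro, *Open problem: the oracle complexity of convex optimization with limited memory*, COLT, 2019.
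9. A. Marsden, V. Sharan, A. Sidford, G. Valiant, *Efficient convex optimization requires superlinear memory*, COLT, 2022.
10. M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, arXiv:2404.06720.
11. S. C. Liu, Z. Song, H. Zhang, L. Zhang, T. Zhou, *Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching*, arXiv:2009.06106.
12. L. Slot, D. Steurer, M. Wiedmer, *Hesse's redemption: efficient convex polynomial programming*, arXiv:2511.03440.
13. Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
14. Yu. Nesterov, *Quartic regularity*, arXiv:2201.04852.
15. Z. Allen-Zhu, *Natasha 2: faster non-convex optimization than SGD*, NeurIPS, 2018.
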